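# The Price of Spectrum Clipping in Kernel Functional Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Optimisation (KFO) runs Bayesian optimisation on $d$-dimensional sets of indefinite kernels and, for classification, clips the negative eigenvalues of each Gram matrix before evaluating it. Its analysis leaves out the clip and obtains polylogarithmic information gain. We study the same squared exponential model placed on the clipped matrices, with noisy evaluations and objectives of bounded RKHS norm.

For search directions of bounded Frobenius norm, measured in lengthscales, the worst-case information gain is $T^{d/(d+3)}$ and the minimax cumulative regret is $T^{(2d+3)/(2d+6)}$, up to logarithmic factors. The lower bounds use fixed kernels from the hyper-RKHS of KFO, on datasets whose size and dimension grow with $T$. The upper bounds hold on every dataset, and rest on a dimension-free rational approximation theorem for the positive part of a matrix pencil. For lines of bounded hyper-RKHS norm under the empirical $L_2$ distance, the sharp rates are $T^{1/5}$ and $T^{3/5}$.

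## 1 Introduction

Hyperkernels (Ong et al., 2005) allow a kernel to be selected from a Hilbert space of functions, but many members of that space are indefinite. Arun Kumar et al. (2021) proposed Kernel Functional Optimisation (KFO), which searches the space without a definiteness constraint and repairs each candidate afterwards. The search runs over low-dimensional subspaces, following Kirschner et al. (2019) and Shilton et al. (2020). For support vector machines, the repair is the spectrum clip (Chen et al., 2009). Proposition 1 and Theorem 1 of the KFO paper treat each subspace as a copy of $\mathbb R^d$. With a Squared Exponential (SE) covariance, this gives information gain $O((\log T)^{d+1})$ and regret $\sqrt T$ up to logarithmic factors. However, the covariance compares kernels before the repair, whereas the learner receives them after it. It is therefore natural to ask how far these guarantees can be extended to objectives that depend smoothly on the repaired matrix.

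Information gain and regret are well understood for standard covariances on Euclidean domains (Srinivas et al., 2012, Scarlett et al., 2017, Vakili et al., 2021a, Janz et al., 2026). Two existing arguments bear on the clipped problem, and each has a limitation. **(i)** The clip is non-expansive in the Frobenius norm, so dividing the search set into small cubes bounds the information gain by $T^{d/(d+2)}$ up to logarithms. This exponent turns out to be too large. **(ii)** For commuting matrices, the clip is a layer of ReLU units, and Vakili et al. (2021b) obtained the exponent $d/(d+3)$ for the ReLU random feature kernel on the $d$-sphere. This is the closest earlier result, but it relies on rotational symmetry. Gram matrices generally do not commute, and their clip is non-smooth along a curved hypersurface whose degree can equal the dataset size.

In this paper, we show that $d/(d+3)$ is the exact worst-case exponent when the search directions are bounded in Frobenius norm. A commuting example inside the Matérn harmonic hyper-RKHS attains it, and no non-commuting family exceeds it. Our contributions are: **(i)** an explicit family of datasets on which clipping forces polynomial information gain and a corresponding regret for every algorithm (Sections 3.2 and 4.1), **(ii)** an approximation theorem for clipped matrix pencils, which gives matching upper bounds for every $d$ (Section 4.2), and **(iii)** bounds for the random directions of KFO under the empirical $L_2$ distance, which match for lines (Section 4.3). The regret bounds concern noisy evaluations and objectives of bounded RKHS norm, as in Kirschner et al. (2019).

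## 2 Background

**Notations** For a symmetric matrix $\mathbf M$, the clip $\mathbf M_+$ replaces negative eigenvalues by zero. It is the Frobenius projection onto the positive semidefinite cone, and hence is non-expansive. Singular values are $s_1\ge s_2\ge\cdots$. The trace, Frobenius and operator norms of a matrix are $\|\cdot\|_1$, $\|\cdot\|_2=\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$. The positive constants $c,C$ may change between occurrences, and never depend on the budget $T$ or the dataset size $n$. The notation $\mathcal O^*$ hides powers of $\log T$.

### 2.1 Bayesian Optimisation

An algorithm adaptively evaluates an objective $f$ at kernels $K^1,\dots,K^T$ and returns a kernel $\widehat K$. Each evaluation has independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. Relative to a search set $\mathbb S$, the simple and cumulative regrets are

$$\mathtt{err}_T=\max_{\mathbb S}f-f(\widehat K),\qquad R_T=\sum_{t=1}^T\Big(\max_{\mathbb S}f-f(K^t)\Big).$$

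Returning a uniformly chosen query gives $\mathbb E\,\mathtt{err}_T=\mathbb ER_T/T$. A minimax lower bound on simple regret therefore gives one on cumulative regret. The maximum information gain of a covariance $\overline k$ is

$$\gamma_T=\sup_{K^1,\dots,K^T\in\mathbb S}\tfrac12\log\det\big(\mathbf I+\sigma^{-2}[\overline k(K^t,K^{t'})]_{t,t'}\big).$$

The SE covariance $e^{-\|z-z'\|^2/2}$ has the feature map

$$\varphi(z)=e^{-\|z\|^2/2}\big(z^{\otimes j}/\sqrt{j!}\big)_{j\ge0},\qquad \|\varphi(z)-\varphi(z')\|\le\|z-z'\|.\tag{1}$$

### 2.2 The Matérn Harmonic Hyper-RKHS

Let $k_m$ be the Matérn-$3/2$ kernel with unit variance and a fixed lengthscale. It is a strictly decreasing function of distance. For fixed $0<\lambda_h<1$, the hyperkernel of KFO acts on pairs of inputs by

$$\kappa(\tilde{\mathbf x},\tilde{\mathbf x}')=\frac{1-\lambda_h}{1-\lambda_hk_m(\tilde{\mathbf x})k_m(\tilde{\mathbf x}')}.$$

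Expanding the geometric series shows that its hyper-RKHS $\mathcal H_\kappa$ consists of the functions

$$K=\sum_{j\ge0}g_jk_m^j,\qquad \|K\|_{\mathcal H_\kappa}^2=\sum_{j\ge0}\frac{g_j^2}{(1-\lambda_h)\lambda_h^j}<\infty.\tag{2}$$

Each is a function of distance, and we write $K(\varrho)$ for its value at distance $\varrho$. In this form, $\mathcal H_\kappa$ does not depend on the input dimension.

Let $\mathbf C(K)$ be the Gram matrix on $n$ datapoints. Each $\mathbf C(k_m^j)$ is positive semidefinite with trace $n$. The Cauchy–Schwarz inequality gives $\sum_j|g_j|\le\|K\|_{\mathcal H_\kappa}$, so

$$\sup_\varrho|K(\varrho)|\le\|K\|_{\mathcal H_\kappa},\qquad \|\mathbf C(K)\|_1\le n\|K\|_{\mathcal H_\kappa}.\tag{3}$$

## 3 Framework

We first describe the model for clipped objectives, and then the datasets used in the lower bounds.

### 3.1 Observation Model for Clipped Kernels

An inner loop of KFO has an anchor $K_0$ and directions $K_1,\dots,K_d$. Its search set is

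$$\mathbb S=\Big\{K_{\boldsymbol\lambda}=K_0+\sum_{i=1}^d\lambda_iK_i:\ \boldsymbol\lambda\in[0,1]^d\Big\}.$$

Given a dataset and a lengthscale $\Upsilon$, define

$$\mathbf B_i=\mathbf C(K_i)/\Upsilon,\qquad \mathbf Z(K)=\mathbf C(K)_+/\Upsilon,\qquad \overline k(K,K')=e^{-\|\mathbf Z(K)-\mathbf Z(K')\|_{\rm F}^2/2}.$$

From now on, $\gamma_T$ refers to this covariance, and $\mathcal F$ is the unit ball of its RKHS. Thus $\mathcal F$ consists of the objectives $F(\mathbf Z(K))$ with $F$ in the unit ball of the SE RKHS on matrices. Algorithms know the dataset, $\mathbb S$ and $\Upsilon$.

The condition $\|\mathbf B_i\|_{\rm F}\le L$ for $1\le i\le d$ says that each direction spans at most $L$ lengthscales. Without the clip, it gives $\gamma_T=O((\log T)^{d+1})$ uniformly over datasets (Srinivas et al., 2012). The choice $\Upsilon=n$ corresponds to the $L_2$ distance between kernels under the empirical measure.

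### 3.2 Construction of Torus Datasets

Fix distinct $\tau_1,\dots,\tau_d\in(0,\frac1{2d})$. Let $q$ be a multiple of $6$ and put $n=q^d$. Let $\mathbf A_i$ be the adjacency matrix on $\mathbb Z_q^d$ joining elements that differ by $\pm1$ in coordinate $i$ and agree elsewhere. The matrix $\mathbf I+\sum_i\tau_i\mathbf A_i$ is positive definite with unit diagonal, so it is the matrix of inner products of $n$ unit vectors in $\mathbb R^n$. These vectors form the dataset $\mathcal D_q$.

The only distances in $\mathcal D_q$ are $0$, $\sqrt2$ and $\varrho_i=\sqrt{2-2\tau_i}$. For $K\in\mathcal H_\kappa$, define $\mathbf u(K)=(u_0,\dots,u_d)$ by

$$u_0=K(0)-K(\sqrt2),\qquad u_i=K(\varrho_i)-K(\sqrt2).$$

This vector does not depend on $q$, and

$$\mathbf C(K)=u_0\mathbf I+\sum_{i=1}^du_i\mathbf A_i+K(\sqrt2)\mathbf 1\mathbf 1^\intercal.\tag{4}$$

Write $c_j=2\cos(2\pi j/q)$. At each non-zero frequency $\mathbf k\in\mathbb Z_q^d$, this matrix has eigenvalue $u_0+\sum_iu_ic_{k_i}$.

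**Definition 1:** *A search set in $\mathcal H_\kappa$ is **transversal** if $\mathbf u(K_0),\dots,\mathbf u(K_d)$ are linearly independent and some $K\in\mathbb S$ satisfies $|u_0|+\sum_{i\ge2}|u_i|<u_1/2$.*

## 4 Theoretical Analysis

### 4.1 Lower Bounds

On a transversal search set, many eigenvalues change sign, and they do so at different places. The next result shows that they create order $n$ separate unknowns.

**Proposition 1:** *Fix a transversal search set, and assume one of the following.*

- *(A) $\Upsilon=\sqrt n$ and $K_i(\sqrt2)=0$ for $0\le i\le d$. Algorithms may evaluate and return any kernel in $\mathcal H_\kappa$.*
- *(B) $\Upsilon=n$. Algorithms may evaluate and return any kernel in a fixed ball of $\mathcal H_\kappa$ containing $\mathbb S$.*

*Then, on $\mathcal D_q$, for all sufficiently large $q$ and all $T\ge\Upsilon^2q^3$,*

$$\gamma_T\ge cn,\qquad \inf_{\rm algorithms}\ \sup_{f\in\mathcal F}\ \mathbb E\,\mathtt{err}_T\ge c\sqrt{n/T}.$$

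**Theorem 1:** *For every $d\ge1$ and $L>0$, there are $K_0,\dots,K_d\in\mathcal H_\kappa$ with the following property. For every sufficiently large $T$, there is a dataset $\mathcal D_q$ of size $n\asymp T^{d/(d+3)}$ on which, with $\Upsilon=\sqrt n$, all $\|\mathbf B_i\|_{\rm F}\le L$ and*

$$\gamma_T\ge cT^{\frac d{d+3}},\qquad \sup_{f\in\mathcal F}\mathbb E\,\mathtt{err}_T\ge cT^{-\frac3{2d+6}},\qquad \sup_{f\in\mathcal F}\mathbb ER_T\ge cT^{\frac{2d+3}{2d+6}}.$$

*The regret bounds hold for every algorithm, even one that evaluates kernels anywhere in $\mathcal H_\kappa$.*

The proofs are in Appendices A.1 and A.2. Since queries are unrestricted, $T$ may count the evaluations from all subspaces together. By Eq. (4), the objectives depend on only $d+2$ values of $K$. They therefore also satisfy the finite effective dimension assumption of KFO.

### 4.2 Upper Bounds

The matrices in Theorem 1 commute. To handle arbitrary matrices, we approximate the clip by rational functions of $\boldsymbol\lambda$.

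For an integer $r$, let $\mathbf m(\boldsymbol\lambda)\in\mathbb R^h$, with $h=\binom{r+d}d$, list the monomials of degree at most $r$. Call a finite family of points *generic* if every subfamily of at most $h$ points has linearly independent vectors $\mathbf m(\boldsymbol\lambda)$. Generic families are dense, since only the zeros of finitely many non-zero polynomials are excluded.

**Proposition 2:** *Let $p\in\{1,2\}$ and $r\ge16$. Let $\mathbf B_0,\dots,\mathbf B_d$ be real symmetric matrices of any common size, with $\|\mathbf B_i\|_p\le L$ for $i\ge1$. For generic $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^N\in[0,1]^d$, there are a matrix polynomial $\mathbf P$ and a positive scalar polynomial $w$, both of degree at most $4r$, such that*

$$\frac1N\sum_{j=1}^N\Big\|\Big(\mathbf B_0+\sum_{i=1}^d\lambda_i^j\mathbf B_i\Big)_+-\frac{\mathbf P(\boldsymbol\lambda^j)}{w(\boldsymbol\lambda^j)}\Big\|_p^p\le\frac{C_dL^p}{r^{p+1}}.$$

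*The constant $C_d$ depends only on $d$.*

The root mean square Frobenius error is thus $O(r^{-3/2})$, whereas Lipschitz continuity alone gives $O(r^{-1})$. No spectral gap or bound on $\mathbf B_0$ is required.

**Theorem 2:** *Consider any dataset and any symmetric kernels with $\|\mathbf B_i\|_p\le L$ for $1\le i\le d$. Put $\vartheta=\frac d{d+3}$ if $p=2$, and $\vartheta=\frac d{d+4}$ if $p=1$. Then, for $T\ge2$,*

$$\gamma_T\le CT^{\vartheta}(\log T)^{d+2}.$$

*Moreover, an algorithm that queries only $\mathbb S$ achieves $\sup_{f\in\mathcal F}\mathbb ER_T=\mathcal O^*(T^{(1+\vartheta)/2})$. The constants depend only on $d$, $L$ and $\sigma$.*

The proofs are in Appendices A.3 and A.4.

### 4.3 Directions Drawn from the Hyper-Gaussian Process

KFO obtains a direction by sampling the hyper-Gaussian process on a grid and taking the posterior mean. When all principal components are kept, this gives

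$$K=\sum_{j=1}^{N_g}\alpha_j\kappa(\cdot,\tilde{\mathbf x}_j),\qquad\boldsymbol\alpha\sim\mathcal N(0,\boldsymbol\kappa^{-1}),\tag{5}$$

where $\boldsymbol\kappa$ is the hyperkernel matrix of the grid. We fix a grid of $N_g\ge d+2$ pairs at distinct distances.

**Theorem 3:** *Let $\Upsilon=n$.*

*(i) For directions of bounded $\mathcal H_\kappa$ norm, $\gamma_T=\mathcal O^*(T^{d/(d+4)})$ and expected cumulative regret $\mathcal O^*(T^{(d+2)/(d+4)})$ is achievable on $\mathcal F$, uniformly over datasets.*

*(ii) Fix a non-constant anchor $K_0\in\mathcal H_\kappa$. One can choose $\tau_1,\dots,\tau_d$ so that, with positive probability, $d$ independent draws from Eq. (5) have the following property. For every sufficiently large $T$, on a dataset $\mathcal D_q$ of size $n\asymp T^{d/(2d+3)}$,*

$$\gamma_T\ge cT^{\frac d{2d+3}},\qquad\sup_{f\in\mathcal F}\mathbb ER_T\ge cT^{\frac{3d+3}{4d+6}}.$$

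*The regret bound holds for every algorithm confined to a fixed ball containing $\mathbb S$. The constant and the threshold on $T$ may depend on the draws and the ball.*

The proof is in Appendix A.5. For $d=1$, the two parts match up to logarithmic factors.

### 4.4 Overall Rates

Table 1 collects the results. For a line search under the conditions of Theorem 2, the optimal simple regret is $T^{-3/8}$ when $p=2$ and $T^{-2/5}$ when $p=1$, up to logarithms. The unclipped model gives $T^{-1/2}$.

Table 1: Worst-case rates over datasets, up to logarithmic factors.

| Model | Information gain | Cumulative regret |
|---|---|---|
| No clip (earlier work) | $1$ | $T^{1/2}$ |
| Clip, bounded Frobenius norm | $T^{d/(d+3)}$ | $T^{(2d+3)/(2d+6)}$ |
| Clip, bounded $\mathcal H_\kappa$ norm, $\Upsilon=n$, $d=1$ | $T^{1/5}$ | $T^{3/5}$ |

Proposition 1 also limits how far the analysis can be decoupled from the dataset size. It gives $\gamma_T\ge cn$ at a budget polynomial in $n$. Hence any bound of the form $A(n)(\log T)^a$ for the clipped model must have $A(n)\ge cn/(\log n)^a$ along the torus datasets.

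## 5 Conclusion

When the SE model is placed on clipped Gram matrices, the polylogarithmic information gain of KFO cannot be retained uniformly over datasets. For directions of bounded Frobenius norm, the optimal exponent is $d/(d+3)$, whether or not the matrices commute. Under the empirical $L_2$ distance with bounded hyper-RKHS norm, we determined the exponent for lines, and a gap remains for $d\ge2$. Our regret lower bounds are minimax statements over $\mathcal F$. They do not address regret averaged over a Gaussian process prior, any one particular validation loss, or the coefficient clipping that KFO uses for regression.

## References

- Arun Kumar A V, A. Shilton, S. Rana, S. Gupta and S. Venkatesh. Kernel functional optimisation. *NeurIPS*, 2021.
- M. Benzi and M. Rinelli. Refined decay bounds on the entries of spectral projectors associated with sparse Hermitian matrices. arXiv:2110.11833, 2021.
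- E. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 1999.
- Y. Chen, E. Garcia, M. Gupta, A. Rahimi and L. Cazzanti. Similarity-based classification: concepts and algorithms. *JMLR*, 2009.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- D. Janz, A. Akhavan and A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- J. Kirschner, M. Mutný, N. Hiller, R. Ischebeck and A. Krause. Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces. *ICML*, 2019.
- Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- C. S. Ong, A. Smola and R. Williamson. Learning the kernel with hyperkernels. *JMLR*, 2005.
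- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- A. Shilton, S. Gupta, S. Rana and S. Venkatesh. Sequential subspace search for functional Bayesian optimization incorporating experimenter intuition. arXiv:2009.03543, 2020.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Trans. Inf. Theory*, 2012.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021a.
- S. Vakili, M. Bromberg, J. Garcia, D. Shiu and A. Bernacchia. Uniform generalization bounds for overparameterized neural networks. arXiv:2109.06099, 2021b.

# A Appendix

## A.1 Proof of Proposition 1

We combine neighbouring clipped eigenvalues into ridge functions with vanishing moments, in the manner of ridgelets (Candès, 1999).

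**Lemma 1:** *In the setting of Proposition 1, there are a vector-valued map $\mathbf v$ on $\mathcal H_\kappa$ and a probability measure $\mu$ on $\mathbb S$ such that:*

- *(a) $\mathbf v(K)=\mathcal A\varphi(\mathbf Z(K))$ for a linear map $\mathcal A$ of norm at most $C\Upsilon q^{3/2}$;*
- *(b) $\|\mathbf v(K)\|^2\le Cn$ for every permitted query $K$;*
- *(c) $\mathbb E_\mu\|\mathbf v\|^2\ge cn$;*
- *(d) $\mathbb E_\mu\mathbf v\mathbf v^\intercal\preceq C\mathbf I$.*

Proof: Let $J=\{q/6,\dots,q/3\}$. The knots $-c_j$, $j\in J$, increase from $-1$ to $1$ with gaps of order $1/q$. Let $J'$ contain the $j\in J$ with $j+d+2\in J$.

For $j\in J'$, consider the continuous piecewise linear functions with these knots that vanish outside $[-c_j,-c_{j+d+2}]$. They form a space of dimension $d+1$. Choose one, $\psi_j$, that is orthogonal to all polynomials of degree below $d$ and has $\max|\psi_j|=\sqrt q$. Then

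$$\int\psi_j^2\asymp1,\qquad\int|\psi_j|\le Cq^{-1/2},\qquad\psi_j(y)=\sum_{\nu=j}^{j+d+2}\omega_{j\nu}(y+c_\nu)_+,\qquad|\omega_{j\nu}|\le Cq^{3/2}.$$

Since $\psi_j$ vanishes for large $y$, we also have

$$\sum_\nu\omega_{j\nu}(y+c_\nu)\equiv0.\tag{6}$$

For $\mathbf k\in J^d$, let $\mathbf e_{\mathbf k}$ be the unit vector proportional to $\big(\prod_i\cos(2\pi k_ia_i/q)\big)_{\mathbf a\in\mathbb Z_q^d}$. These vectors are orthonormal eigenvectors of Eq. (4), with eigenvalues $u_0+\sum_iu_ic_{k_i}$. For $\mathbf k=(j,\mathbf k')\in J'\times J^{d-1}$, define

$$v_{\mathbf k}(K)=e^{-\|\mathbf Z(K)\|_{\rm F}^2/2}\sum_\nu\omega_{j\nu}\,\mathbf e_{(\nu,\mathbf k')}^\intercal\mathbf C(K)_+\mathbf e_{(\nu,\mathbf k')}.$$

**Property (a).** The vector $\mathbf v$ is a linear function of the degree-one component of Eq. (1). The matrices $\mathbf e_{\mathbf k}\mathbf e_{\mathbf k}^\intercal$ are orthonormal, and $(\omega_{j\nu})$ has at most $d+3$ non-zero entries in each row and column. Since $\mathbf C_+=\Upsilon\mathbf Z$, the norm bound follows.

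**Property (b).** If $u_1=0$, then $\mathbf v=0$ by Eq. (6). Otherwise put

$$\zeta=u_0/u_1,\qquad\boldsymbol\xi=(u_2,\dots,u_d)/u_1,\qquad\mathbf b_{\mathbf k}=(c_{k_2},\dots,c_{k_d}).$$

The last two vectors are empty when $d=1$. Using Eq. (6) when $u_1<0$, we obtain

$$v_{\mathbf k}=|u_1|e^{-\|\mathbf Z\|_{\rm F}^2/2}\phi_{\mathbf k},\qquad\phi_{\mathbf k}=\psi_j(\zeta+\mathbf b_{\mathbf k}^\intercal\boldsymbol\xi).\tag{7}$$

For each $\mathbf k'$, at most $d+2$ of the $\phi_{\mathbf k}$ are non-zero. Hence $\|\mathbf v\|^2\le Cn\,u_1^2e^{-\|\mathbf Z\|_{\rm F}^2}$. In case (B), $u_1$ is bounded by Eq. (3), which proves (b).

In case (A), suppose $\mathbf v\ne0$. Then $|\zeta+\mathbf b^\intercal\boldsymbol\xi|\le1$ for some $\mathbf b\in[-1,1]^{d-1}$, so $u_0\ge-\sum_{i\ge1}|u_i|$. At least $cn$ non-zero frequencies satisfy $u_ic_{k_i}\ge\frac32|u_i|$ for all $i\ge1$. Their eigenvalues are at least $|u_1|/2$. Thus $\|\mathbf Z\|_{\rm F}^2\ge cu_1^2$, and (b) follows again.

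**The measure.** By transversality, $\boldsymbol\lambda\mapsto\mathbf u(K_{\boldsymbol\lambda})$ parameterises part of an affine hyperplane that misses the origin. Hence $\boldsymbol\lambda\mapsto(\zeta,\boldsymbol\xi)$ is a local diffeomorphism wherever $u_1>0$. By continuity, the inequality in Definition 1 holds at an interior point of the cube. Its image $(\zeta^0,\boldsymbol\xi^0)$ satisfies $|\zeta^0|+\sum_i|\xi^0_i|<1/2$.

Choose a smooth probability density $\chi$, independent of $q$, that is positive at this image and supported in a small neighbourhood of it. Let $\mu$ be the corresponding law on $\mathbb S$.

On $\mathbb S$, the norm $\|\mathbf Z\|_{\rm F}$ is bounded, by Eq. (4) in case (A) and Eq. (3) in case (B). The prefactor in Eq. (7) therefore lies between two positive constants on the support of $\mu$. It suffices to prove (c) and (d) for $(\phi_{\mathbf k})$ under $\chi$.

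**Property (c).** Fix $0<\delta<1/4$ such that $\chi\ge c$ whenever $|\zeta-\zeta^0|\le2\delta$ and $\sum_i|\xi_i-\xi_i^0|\le\delta$. For each $\mathbf k'$, at least $cq$ of the $\psi_j$ are supported within $\delta$ of $\zeta^0+\mathbf b_{\mathbf k}^\intercal\boldsymbol\xi^0\in(-\frac12,\frac12)$. For these indices, integrating first in $\zeta$ gives $\mathbb E\phi_{\mathbf k}^2\ge c$. There are at least $cq^d$ such indices in total.

**Property (d).** Integrating first in $\zeta$ also gives $\mathbb E\phi_{\mathbf k}^2\le C$ for every $\mathbf k$. Take two indices $\mathbf k,\mathbf l$, and let $\Delta=\|\mathbf b_{\mathbf l}-\mathbf b_{\mathbf k}\|$, so that $q\Delta\asymp\|\mathbf l'-\mathbf k'\|$. Put

$$y=\zeta+\mathbf b_{\mathbf k}^\intercal\boldsymbol\xi,\qquad y'=\zeta+\mathbf b_{\mathbf l}^\intercal\boldsymbol\xi.$$

On the support of $\chi$, we have $|y-y'|\le C\Delta$. Hence $\mathbb E\phi_{\mathbf k}\phi_{\mathbf l}=0$ unless $\|\mathbf k-\mathbf l\|\le C(1+q\Delta)$.

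Suppose $\Delta>0$. The variable $(y'-y)/\Delta$ is the component of $\boldsymbol\xi$ along a unit vector. The pair $(y,(y'-y)/\Delta)$ therefore has a smooth density $\tilde\chi$, with derivatives bounded uniformly in $\mathbf k$, $\mathbf l$ and $q$. The density of $(y,y')$ is $\Delta^{-1}\tilde\chi(y,(y'-y)/\Delta)$, and its $d$-th derivative in $y'$ is $O(\Delta^{-d-1})$.

Expand this density in $y'$ to degree $d-1$ on the support of $\psi_{l_1}$, which has length $O(1/q)$. The Taylor polynomial contributes nothing, by the vanishing moments. Therefore

$$|\mathbb E\phi_{\mathbf k}\phi_{\mathbf l}|\le C\Delta^{-d-1}q^{-d}\int|\psi_{k_1}|\int|\psi_{l_1}|\le C(q\Delta)^{-d-1}.$$

In all cases, $|\mathbb E\phi_{\mathbf k}\phi_{\mathbf l}|\le C(1+\|\mathbf k-\mathbf l\|)^{-d-1}$. The absolute row sums are bounded, which proves (d). $\blacksquare$

**Information gain.** By (a) and $T\ge\Upsilon^2q^3$, we have $\|\mathcal A\|^2\le CT$. Hence $\overline k(K,K')-(CT)^{-1}\mathbf v(K)^\intercal\mathbf v(K')$ is positive semidefinite. Draw $K^1,\dots,K^T$ independently from $\mu$, and put $\mathbf V=T^{-1}\sum_t\mathbf v(K^t)\mathbf v(K^t)^\intercal$. For every sufficiently small constant $a>0$,

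$$2\gamma_T\ge\log\det(\mathbf I+a\mathbf V)\ge a\operatorname{tr}\mathbf V-\tfrac{a^2}2\operatorname{tr}\mathbf V^2.$$

By (c), $\mathbb E\operatorname{tr}\mathbf V\ge cn$. By (b), (d) and $T\ge n$,

$$\mathbb E\operatorname{tr}\mathbf V^2\le T^{-1}\mathbb E_\mu\|\mathbf v\|^4+\operatorname{tr}\big[(\mathbb E_\mu\mathbf v\mathbf v^\intercal)^2\big]\le Cn.$$

Taking expectations with $a$ small gives $\gamma_T\ge cn$.

**Regret.** We compare with the zero objective, a standard change-of-measure argument also used by Scarlett et al. (2017). Draw $W\sim\mu$ and set

$$f_W(K)=\frac\epsilon n\mathbf v(W)^\intercal\mathbf v(K),\qquad\epsilon=a\sqrt{n/T}.$$

By (a) and (b), the RKHS norm of $f_W$ is at most $Ca$, so $f_W\in\mathcal F$ for small $a$. By (b)–(d), for every permitted $K$,

$$|f_W(K)|\le C\epsilon,\qquad\mathbb E_Wf_W(K)^2\le C\epsilon^2/n,\qquad\mathbb E_W\max_{\mathbb S}f_W\ge\mathbb E_Wf_W(W)\ge c\epsilon.$$

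Let $\mathcal P_W$ and $\mathcal P_0$ be the laws of the algorithm's transcript and output under $f_W$ and $0$. The chain rule for relative entropy gives

$$\mathbb E_W\operatorname{KL}(\mathcal P_0\|\mathcal P_W)=\frac1{2\sigma^2}\sum_t\mathbb E_{\mathcal P_0}\mathbb E_Wf_W(K^t)^2\le Ca^2.$$

By the inequalities of Pinsker and Jensen,

$$\mathbb E_W\mathbb E_{\mathcal P_W}f_W(\widehat K)\le\mathbb E_{\mathcal P_0}\mathbb E_Wf_W(\widehat K)+Ca\epsilon\le C\epsilon(n^{-1/2}+a).$$

For small $a$ and large $q$, the simple regret averaged over $W$ is at least a constant multiple of $\epsilon$. $\blacksquare$

## A.2 Proof of Theorem 1

By Eq. (2), $\mathcal H_\kappa$ contains every polynomial in $k_m$. Lagrange interpolation therefore lets us prescribe the values of a kernel at the $d+2$ distances of $\mathcal D_q$. Put $b=L/\sqrt2$. Choose kernels, independent of $q$ and vanishing at $\sqrt2$, such that

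$$\mathbf C(K_0)=b\mathbf A_1,\qquad\mathbf C(K_1)=b\mathbf I,\qquad\mathbf C(K_i)=b\mathbf A_i\quad(2\le i\le d).$$

Since $\|\mathbf A_i\|_{\rm F}=\sqrt{2n}$, all $\|\mathbf B_i\|_{\rm F}\le L$. The vectors $\mathbf u(K_i)$ are non-zero multiples of distinct coordinate vectors, and $K_0$ satisfies the inequality in Definition 1. The search set is thus transversal.

Apply Proposition 1(A), with $q$ the largest multiple of $6$ satisfying $q^{d+3}\le T$. The cumulative regret bound follows from Section 2.1. $\blacksquare$

## A.3 Proof of Proposition 2

We first bound a corner of the positive part of a block tridiagonal matrix. The argument is in the tradition of resolvent decay estimates (Combes and Thomas, 1973) and their use for matrix functions with a spectral gap (Benzi and Rinelli, 2021). Here we track every singular value, and assume neither a gap nor a bound on the diagonal blocks.

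**Lemma 2:** *Let $\mathbf H$ be a finite Hermitian block tridiagonal matrix, with blocks indexed by $0,1,\dots$. Let $\Pi_{\le k}$ and $\Pi_{>k}$ project onto the indicated blocks. Suppose that $r\ge16$ and $s_j(\mathbf H_{k+1,k})\le\beta_j$ for all $j$ and all $r\le k<3r$. Then, for $p\in\{1,2\}$,*

$$\|\Pi_{>3r}\mathbf H_+\Pi_{\le r}\|_p\le\frac3r\Big(\sum_j\beta_j^p\Big)^{1/p}.$$

Proof: For real $t\ne0$, put

$$\mathbf G_t=\Pi_{>3r}(\mathbf H-\mathrm it\mathbf I)^{-1}\Pi_{\le r},\qquad\rho_j(t)=\frac{\beta_j}{\beta_j+2|t|}.$$

We first show that

$$|t|\,s_m(\mathbf G_t)\le\rho_{\lceil m/2\rceil}(t)^{r/4}.\tag{8}$$

For $\mathbf x$ in the range of $\Pi_{\le r}$, let $\mathbf y=(\mathbf H-\mathrm it\mathbf I)^{-1}\mathbf x$, with blocks $\mathbf y_k$. Define the Hermitian forms $M_k(\mathbf x)=\sum_{l\ge k}\|\mathbf y_l\|^2$. For $k\ge r$, we have $\Pi_{>k}(\mathbf H-\mathrm it\mathbf I)\mathbf y=0$. Taking the inner product with $\Pi_{>k}\mathbf y$ and then the imaginary part gives

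$$|t|M_{k+1}\le\|\mathbf y_{k+1}\|\,\|\mathbf H_{k+1,k}\mathbf y_k\|.$$

Let $j=\lceil m/2\rceil$ and $r\le k<3r$. On a subspace of vectors $\mathbf x$ of codimension at most $j-1$, we have $\|\mathbf H_{k+1,k}\mathbf y_k\|\le\beta_j\|\mathbf y_k\|$. On that subspace,

$$|t|M_{k+2}\le|t|M_{k+1}\le\tfrac12\beta_j(M_k-M_{k+2}),\qquad\text{so}\qquad M_{k+2}\le\rho_j(t)M_k.$$

We may assume $s_m(\mathbf G_t)>0$. Restrict the forms to the span of the first $m$ right singular vectors of $\mathbf G_t$. There,

$$s_m(\mathbf G_t)^2\mathbf I\preceq M_{3r}\preceq\cdots\preceq M_r\preceq t^{-2}\mathbf I.$$

All eigenvalues of $M_{k+2}$ relative to $M_k$ are at most $1$. By the min–max principle, at least $m-j+1\ge m/2$ of them are at most $\rho_j(t)$. Hence $\det M_{k+2}\le\rho_j(t)^{m/2}\det M_k$. Multiplying over $k=r,r+2,\dots,3r-2$ gives

$$s_m(\mathbf G_t)^{2m}\le\rho_j(t)^{rm/2}|t|^{-2m},$$

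which is Eq. (8).

For $t>0$, define

$$\mathbf F_t=\Pi_{>3r}\,t^2(\mathbf H^2+t^2\mathbf I)^{-1}\Pi_{\le r}=\frac t{2\mathrm i}(\mathbf G_t-\mathbf G_{-t}).$$

Then $\|\mathbf F_t\|_\infty\le1$, and Eq. (8) gives $\|\mathbf F_t\|_1\le2\sum_j\rho_j(t)^a$, where $a=r/4$. The corners of $\mathbf H$ and $\mathbf I$ vanish. The identity $x_+=\frac x2+\frac1\pi\int_0^\infty\big(1-\frac{t^2}{x^2+t^2}\big)dt$ therefore yields

$$\Pi_{>3r}\mathbf H_+\Pi_{\le r}=-\frac1\pi\int_0^\infty\mathbf F_t\,dt.$$

Direct integration gives

$$\int_0^\infty\rho_j^a\,dt=\frac{\beta_j}{2(a-1)},\qquad\int_0^\infty t\rho_j^a\,dt=\frac{\beta_j^2}{4(a-1)(a-2)}.$$

Since $a-2\ge r/8$, the first formula gives $\|\int\mathbf F_t\,dt\|_1\le\frac8r\sum_j\beta_j$. For the Frobenius norm, we use the trace norm at the larger parameter and the operator norm at the smaller:

$$\Big\|\int_0^\infty\mathbf F_t\,dt\Big\|_{\rm F}^2\le2\int_0^\infty\!\!\int_0^t\|\mathbf F_t\|_1\|\mathbf F_{t'}\|_\infty\,dt'\,dt\le4\sum_j\int_0^\infty t\rho_j^a\,dt\le\frac{64}{r^2}\sum_j\beta_j^2.$$

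The lemma follows from $8/\pi<3$. $\blacksquare$

We now prove Proposition 2. Write $\mathbf Z_j=(\mathbf B_0+\sum_i\lambda_i^j\mathbf B_i)_+$. If $N\le h$, genericity allows exact interpolation with $w=1$. Assume from now on that $N>h$.

**Choice of denominator.** We use the following theorem of Forster (2002). If any $h$ of the vectors $\mathbf m_1,\dots,\mathbf m_N\in\mathbb R^h$ are linearly independent, then some invertible matrix $\mathbf A$ satisfies

$$\sum_{j=1}^N\frac{(\mathbf A\mathbf m_j)(\mathbf A\mathbf m_j)^\intercal}{\|\mathbf A\mathbf m_j\|^2}=\frac Nh\mathbf I.$$

Apply it to $\mathbf m_j=\mathbf m(\boldsymbol\lambda^j)$. Let $w(\boldsymbol\lambda)=\|\mathbf A\mathbf m(\boldsymbol\lambda)\|^2$, a positive polynomial of degree at most $2r$. Define

$$V_k=\big\{\big(g(\boldsymbol\lambda^j)/\sqrt{w(\boldsymbol\lambda^j)}\big)_{j\le N}:\ g\text{ a polynomial},\ \deg g\le k\big\}\subseteq\mathbb R^N,$$

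and let $\mathbf Q_k$ be the orthogonal projection onto $V_k$. The matrix with rows $\sqrt{h/N}\,(\mathbf A\mathbf m_j)^\intercal/\|\mathbf A\mathbf m_j\|$ has orthonormal columns spanning $V_r$. Hence

$$(\mathbf Q_r)_{jj}=h/N\quad\text{for every }j.\tag{9}$$

**A block tridiagonal matrix.** Let $\mathbf D_i=\operatorname{diag}(\lambda_i^1,\dots,\lambda_i^N)$ and

$$\mathbf H=\mathbf I\otimes\mathbf B_0+\sum_{i=1}^d\mathbf D_i\otimes\mathbf B_i.$$

In the coordinates indexed by the points, $\mathbf H_+=\operatorname{diag}(\mathbf Z_1,\dots,\mathbf Z_N)$.

The points are distinct, so $V_k=\mathbb R^N$ for large $k$. Each $\mathbf D_i$ is symmetric and maps $V_k$ into $V_{k+1}$. Thus $\mathbf H$ is block tridiagonal with respect to the spaces $(V_k\ominus V_{k-1})\otimes\mathbb R^n$, where $V_{-1}=0$. For $k<3r$, counting monomials of degree $k$ gives $\dim(V_k\ominus V_{k-1})\le b:=(3r)^{d-1}$.

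The off-diagonal blocks have the form $\mathbf H_{k+1,k}=\sum_{i\ge1}\mathbf D_{i,k}\otimes\mathbf B_i$, with $\|\mathbf D_{i,k}\|_\infty\le1$. This is the product of the block row $(\mathbf D_{i,k}\otimes\mathbf I)_i$, the matrix $\bigoplus_i\mathbf I\otimes\mathbf B_i$, and a block column of $d$ identities. The outer factors have norm at most $\sqrt d$. Lemma 2 therefore applies with

$$\beta_j=d\,s_j\Big(\bigoplus_{i=1}^d\mathbf I_b\otimes\mathbf B_i\Big),\qquad\sum_j\beta_j^p\le d^{p+1}bL^p.$$

Put $\boldsymbol\Gamma=((\mathbf I-\mathbf Q_{3r})\otimes\mathbf I)\,\mathbf H_+(\mathbf Q_r\otimes\mathbf I)$. Since $h\ge r^d/d!$, we obtain

$$\|\boldsymbol\Gamma\|_p^p\le C_d\,hL^pr^{-p-1}.\tag{10}$$

**The approximant.** Return to the coordinates indexed by the points. By Eq. (9), the $j$-th diagonal block of $\boldsymbol\Gamma$ is

$$\boldsymbol\Gamma_{jj}=\frac hN\mathbf Z_j-\sum_{l=1}^N(\mathbf Q_{3r})_{jl}(\mathbf Q_r)_{jl}\mathbf Z_l.$$

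The columns of $\mathbf Q_k$ lie in $V_k$. For each fixed $l$, the product $(\mathbf Q_{3r})_{jl}(\mathbf Q_r)_{jl}$ therefore equals $g_l(\boldsymbol\lambda^j)/w(\boldsymbol\lambda^j)$ for a polynomial $g_l$ of degree at most $4r$. With $\mathbf P=\frac Nh\sum_lg_l\mathbf Z_l$, this gives

$$\boldsymbol\Gamma_{jj}=\frac hN\mathbf E_j,\qquad\mathbf E_j=\mathbf Z_j-\frac{\mathbf P(\boldsymbol\lambda^j)}{w(\boldsymbol\lambda^j)}.$$

For $p=1$, deleting off-diagonal blocks does not increase the trace norm, so $\sum_j\|\boldsymbol\Gamma_{jj}\|_1\le\|\boldsymbol\Gamma\|_1$.

For $p=2$, the identity $\boldsymbol\Gamma=\boldsymbol\Gamma(\mathbf Q_r\otimes\mathbf I)$ gives $\boldsymbol\Gamma_{jj}=\sum_l\boldsymbol\Gamma_{jl}(\mathbf Q_r)_{lj}$. By Cauchy–Schwarz and Eq. (9), $\|\boldsymbol\Gamma_{jj}\|_{\rm F}^2\le\frac hN\sum_l\|\boldsymbol\Gamma_{jl}\|_{\rm F}^2$.

In both cases, $\frac hN\sum_j\|\mathbf E_j\|_p^p\le\|\boldsymbol\Gamma\|_p^p$. Eq. (10) completes the proof. $\blacksquare$

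## A.4 Proof of Theorem 2

Let $r=\max\{16,\lceil T^{1/(d+2+2/p)}\rceil\}$. By continuity, it suffices to bound the information gain of $T$ generic points.

Apply Proposition 2 and Markov's inequality, using $\|\cdot\|_{\rm F}\le\|\cdot\|_p$. One rational function then approximates at least half of the clipped matrices with Frobenius error at most $\eta=Cr^{-1-1/p}$. Remove those points and repeat. This partitions the design into at most $1+\log_2T$ groups, each with its own approximant.

Fix a group of size $N$, with approximant $\mathbf P/w$. The SE covariance is translation invariant, so we may work with

$$z_j=\mathbf Z(K_{\boldsymbol\lambda^j})-\mathbf Z(K_0),\qquad\tilde z_j=\frac{\widetilde{\mathbf P}(\boldsymbol\lambda^j)}{w(\boldsymbol\lambda^j)},\qquad\widetilde{\mathbf P}=\mathbf P-w\,\mathbf Z(K_0).$$

Non-expansiveness gives $\|z_j\|\le dL$, and hence $\|\tilde z_j\|\le C$.

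Truncate $\varphi(\tilde z_j)$ after tensor degree $M$. The discarded squared norm is at most $2^{-M}e^{2\|\tilde z_j\|^2}$, which is at most $1/T$ for some $M=O(\log T)$. The truncated feature is a scalar multiple of the value at $\boldsymbol\lambda^j$ of

$$\big(w^{M-k}\widetilde{\mathbf P}^{\otimes k}/\sqrt{k!}\big)_{0\le k\le M}.$$

This is a vector-valued polynomial of degree at most $4rM$. Its values lie in the span of its coefficients, which has dimension at most $D=(4rM+1)^d$. By Eq. (1), each $\varphi(z_j)$ has squared distance at most $2\eta^2+2/T$ from this span.

We now use the projection argument of Vakili et al. (2021a). Projecting the features onto the span and its complement splits the covariance matrix of the group as $\mathbf K'+\mathbf K''$. Both terms are positive semidefinite, with

$$\operatorname{rank}\mathbf K'\le D,\qquad\|\mathbf K'\|_\infty\le T,\qquad\operatorname{tr}\mathbf K''\le N(2\eta^2+2/T).$$

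It follows that

$$\log\det\big(\mathbf I+\sigma^{-2}(\mathbf K'+\mathbf K'')\big)\le D\log(1+T/\sigma^2)+\sigma^{-2}N(2\eta^2+2/T).$$

By Fischer's determinant inequality, the information gain of the design is at most the sum over its groups. Therefore

$$\gamma_T\le Cr^d(\log T)^{d+2}+CTr^{-2-2/p}\le CT^\vartheta(\log T)^{d+2}.$$

For the regret, we use Theorem 1 of Li and Scarlett (2022). It applies on a finite domain $\mathcal X$, with covariance bounded by $1$, an objective of RKHS norm at most $1$, and sub-Gaussian noise. It gives an algorithm that, with probability at least $1-\delta$, has

$$R_T=\mathcal O^*\Big(\big(1+\sqrt{\log(|\mathcal X|/\delta)}\big)\sqrt{T\gamma_T}\Big).$$

Every $f\in\mathcal F$ satisfies $|f|\le1$ and $|f(K_{\boldsymbol\lambda})-f(K_{\boldsymbol\lambda'})|\le L\sum_i|\lambda_i-\lambda_i'|$. Run the algorithm on a grid of mesh $1/T$, with $\delta=1/T$. Discretisation and the failure event together add $O(1)$ to the expected regret. $\blacksquare$

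## A.5 Proof of Theorem 3

For (i), Eq. (3) gives $\|\mathbf B_i\|_1\le\|K_i\|_{\mathcal H_\kappa}$. Theorem 2 applies with $p=1$.

For (ii), Eq. (2) shows that $K_0$ is a non-constant analytic function of $k_m$. We can therefore choose $\tau_1\in(0,\frac1{2d})$ with $K_0(\varrho_1)\ne K_0(\sqrt2)$, so that $\mathbf u(K_0)\ne0$. Choose the remaining $\tau_i$ arbitrarily, keeping them distinct.

If the $z_a\in(0,1]$ are distinct and the $z_j'\in(0,1]$ are distinct, Cauchy's determinant formula shows that every square submatrix of $[(1-\lambda_hz_az_j')^{-1}]$ is non-singular. Thus $\boldsymbol\kappa$ is invertible. Likewise, the map from $\boldsymbol\alpha$ in Eq. (5) to the values of $K$ at the $d+2$ dataset distances is onto. Hence $\mathbf u(K_1),\dots,\mathbf u(K_d)$ are independent Gaussian vectors with full support in $\mathbb R^{d+1}$.

Transversality is an open condition on these vectors, and it can be satisfied. Indeed, take a vector $\mathbf u^*$ that obeys the inequality in Definition 1 and is not parallel to $\mathbf u(K_0)$. Set $\mathbf u(K_1)=\mathbf u^*-\mathbf u(K_0)$ and complete to a basis. The search set is therefore transversal with positive probability.

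On that event, apply Proposition 1(B), with $q$ the largest multiple of $6$ satisfying $q^{2d+3}\le T$. This gives $\gamma_T\ge cn$ and minimax cumulative regret at least $c\sqrt{nT}$, where $n\asymp T^{d/(2d+3)}$. $\blacksquare$
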